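# TWO HIDDEN LAYERS SUFFICE: WHY WEIGHT DECAY LEARNS EVERY SOLVABLE GROUP FROM A NEARLY LINEAR SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multiplication table of a group of order $Q$ has $Q^2$ entries. Recent work shows that $O(\sqrt Q\log Q)$ ReLU gates compute it, and that for a list of special groups weight decay learns it from $Q^{15/8+\varepsilon}$ entries. For every finite solvable group, we lower these exponents to their least possible values, $0$ and $1$. Two hidden layers with $Q^{o(1)}$ gates compute the group law exactly. At any fixed depth with at least two hidden layers, every near-minimizer of cross-entropy with suitable weight decay generalizes from $Q^{1+\varepsilon}$ random entries. The same conclusions hold for all finite simple groups and for the groups on the earlier list. The main step is an algebraic theorem of Ado type: every solvable group of order $Q$ acts faithfully on an abelian group whose elements take only $Q^{o(1)}$ bits to write down. Its proof rests on a new structure theorem: every group of order $p^N$ has a characteristic subgroup of index $p^{O(N^{0.995})}$ and nilpotency class $O(N^{0.995})$.

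## 1 INTRODUCTION

A network trained on part of a group multiplication table often goes on to predict the rest [20]. A natural explanation is that the group law is cheaper to represent than the observed entries are to memorize, and that regularization favors the cheaper solution. How much data this explanation requires depends on how cheap the law really is.

The paper *Compression Selects Structure* [1] makes the explanation quantitative through effective gate complexity (EGC). It represents every group law with $O(\sqrt Q\log Q)$ gates. It also proves that near-minimizers of a weight-decay objective generalize from $Q^{2-\beta}$ entries when $\beta<1/8$. The second result covers abelian, symmetric, alternating, dihedral and lattice groups, together with their direct and wreath products. Each is handled by exhibiting a small affine action on an abelian group.

Two things remain unclear. Is a small action a special feature of these examples, or does the group structure force one? And once a small action exists, how much data does weight decay need?

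**Main Contributions.** We show that solvability alone forces a small action (Theorem 3.1). This includes all $p$-groups and all groups of odd order, with no restriction on class, exponent or derived length. As a result, two hidden layers of width $Q^{o(1)}$ compute every solvable group law (Theorem 3.3).

We then show that any group with a small action is learned by weight decay from $Q^{1+\varepsilon}$ entries (Theorem 4.1). The architecture and objective are those of [1], and the widths may be arbitrarily large and unequal. At least $(1-o(1))Q$ entries are necessary, so the exponent is optimal.

**Related Works.** Mohamadi et al. [17] obtain $\widetilde O(Q^{5/3})$ samples for quadratic networks on modular addition. Other analyses of group composition describe margin maximizers or training dynamics through complex representations [19, 11, 16]. Balister et al. [2] show that about $\frac13Q\log Q$ random entries determine the table for a learner who knows that it is a group. Our learner is given no such information.

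The best general bound we know for faithful actions comes from complex representations, whose least faithful dimension has order $\sqrt Q$ in the worst case [18]. Truncating a group ring or an enveloping algebra is a classical way to construct modules [5, 12]. It gives bounds exponential in the composition length when the class is large (see [6] for Lie algebras). Over the integers, truncation at the class need not even be faithful [22].

Our proofs use Lazard's filtrations [14], the theory of powerful groups [7, 8], an argument of Thompson and Laffey [13, 10], and a variant of the leading-word argument for Lyndon words [21]. The network in Theorem 3.3 follows [1, Appendix J.5]. The last step of Theorem 4.1 is Maurey sampling followed by counting, as in [3, 1].

## 2 PROBLEM SETUP

### 2.1 NETWORKS, OBJECTIVE AND ERRORS

Let $G$ be a group of order $Q$, let $X=G\times G$, and let $S$ be a uniformly random $n$-subset of $X$. The label of $(a,b)$ is $ab$. A network with $L$ hidden layers has depth $D=L+1$ and computes

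$$h_0=(e_a,e_b),\qquad h_i=\sigma(W_ih_{i-1}+b_i)\quad(1\le i\le L),\qquad F_\theta=W_Dh_L+b_D\in\mathbb R^G .$$

Here $e_a$ is a one-hot vector and $\sigma(t)=\max\{t,0\}$. The output bias may be present or fixed to zero. The network predicts a class with the largest logit. Its *margin* at $(a,b)$ is $F_{ab}-\max_{c\ne ab}F_c$, and $\mathrm{err}_{\rm out}(\theta)$ is its error rate on $X\setminus S$.

With $\mathcal L_S$ the mean cross-entropy on $S$, the objective and its gap are

$$J(\theta)=\mathcal L_S(F_\theta)+\frac\lambda2\|\theta\|_2^2,\qquad \Delta(\theta)=J(\theta)-\min J .$$

The minimum is taken within the same architecture.

### 2.2 FAITHFUL ACTIONS

**Definition 2.1 (Action size).** Let $\mu(G)$ be the least value of $\log_2|A|$ over finite abelian groups $A$ on which $G$ acts faithfully by automorphisms.

Direct sums and induced modules give

$$\mu(G_1\times G_2)\le\mu(G_1)+\mu(G_2),\qquad \mu(G)\le|G:H|\,\mu(H)\quad(1\ne H\le G).\tag{2.1}$$

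A faithful affine action on $A$ gives a faithful linear action on $A\oplus\mathbb Z/\exp(A)$. Hence the groups listed in the introduction have $\mu(G)=O(\log Q)$, by [1, Appendix J.5]. So do all finite simple groups, by their classification. Alternating groups permute the coordinates of $\mathbb F_2^m$, and groups of Lie type act on their Chevalley Lie algebras.

## 3 WHY EVERY SOLVABLE GROUP LAW COMPRESSES

### 3.1 SMALL FAITHFUL ACTIONS

**Theorem 3.1 (Small actions of solvable groups).** *There is an absolute constant $C$ such that every solvable group of sufficiently large order $Q$ satisfies*

$$\mu(G)\le Q^{\,C\log\log\log Q/\log\log Q}.$$

Consider first a group $P$ of order $p^N$. Dividing its group ring by the $k$-th power of the augmentation ideal leaves a module with at most $(N+1)^k$ generators. This is small only if $k$ is well below $N$, whereas faithfulness requires $k$ to exceed the nilpotency class, which can be $N-1$. The next theorem removes this obstacle.

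**Theorem 3.2 (Class reduction).** *Let $\delta=1/200$. Every $p$-group of order at most $p^N$ has a characteristic subgroup of index at most $p^{CN^{1-\delta}}$ and class at most $CN^{1-\delta}$, where $C$ is absolute.*

To prove it, we read a long nontrivial commutator as a lattice path that rises whenever an entry lies in a chosen normal subgroup. A path that bends substantially forces too many composition factors. So if the subgroup is rarely used near the start of a maximal commutator, it is rarely used throughout. Controlling the start costs only a small index. Appendix B has the details.

Three more steps lead to Theorem 3.1. Appendix C separates a part of small exponent from a part with few generators. Appendix D shows that a group of class $c$ and exponent $p^e$ survives truncation at degree $8ce$. Appendix E truncates a Sylow subgroup in a way that is invariant under the whole solvable group.

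### 3.2 FROM ACTIONS TO NETWORKS

**Theorem 3.3 (Two hidden layers).** *Let $G$ have order $Q\ge3$, put $\mu=\mu(G)$, and let $D\ge3$. Every architecture of depth $D$ whose hidden widths are at least $C\mu^2\log Q$ contains a parameter $\theta_G$ with margin at least $3\log Q$ on all of $X$ and*

$$\|\theta_G\|_2^2\le D\,Q^{2/D}(2\mu\log Q)^C .$$

*The constant $C$ is absolute.*

The first hidden layer evaluates characters of $A$ as real sums, and the second reduces them modulo one (Appendix F). In the language of [1], every solvable group law therefore has EGC budget $(1,Q^{o(1)},Q^{o(1)})$.

## 4 WEIGHT DECAY AT THE OPTIMAL SAMPLE EXPONENT

**Theorem 4.1 (Generalization from a nearly linear sample).** *Fix $D\ge3$ and $\varepsilon\in(0,1)$. There are $\eta,\xi>0$ and $Q_0$, depending only on $D$ and $\varepsilon$, with the following property. Let $G$ have order $Q\ge Q_0$ and $\mu(G)\le Q^\xi$, and let $Q^{1+\varepsilon}\le n\le Q^2/2$. With probability at least $1-Q^{-2}$, simultaneously for every architecture in Theorem 3.3, every $\lambda$ with*

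$$Q^{-2/D-2\eta}\le\lambda\le Q^{-2/D-\eta},$$

*and every $\theta$ with $\Delta(\theta)\le1/Q$,*

$$\mathrm{err}_{\rm out}(\theta)\le Q^{-\eta/2}.$$

**Corollary 4.2.** *For each $D\ge3$ and $\varepsilon\in(0,1)$, this conclusion holds for all sufficiently large solvable groups and simple groups. The required width is $Q^{o(1)}$.*

The corollary follows from Theorem 3.1 and Section 2.2.

A bound on the total norm is not enough for Theorem 4.1, because one class with a very large output row could win on most unseen pairs. We use near-optimality to show that a large embedding or output row must share many training examples with other large ones. The sample is an expander, so largeness would spread to a substantial part of the network and exceed the norm budget. Once every embedding and output row is small, sampling neurons gives a narrow approximation, and counting applies. Appendix G gives the proof.

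**The exponent is optimal.** At a global minimizer, a left operand absent from $S$ has zero embedding. At least $Q-n$ rows therefore receive identical predictions, and in each column at most one of these is correct. Vanishing error thus requires $n\ge(1-o(1))Q$.

## 5 CONCLUSION

Every solvable group law is computed by two hidden layers of subpolynomial width, and ordinary weight decay exploits this at the optimal sample exponent.

The results are asymptotic, and the error exponent $\eta$ is small. Our objective tolerance $1/Q$ is stricter than that of [1]. We do not prove that a training algorithm reaches it, or that the learned map, errors included, has subpolynomial EGC. We also do not know whether $\mu(G)=Q^{o(1)}$ for every nonsolvable group. By Theorem 4.1, that algebraic statement would extend the learning guarantee to all finite groups.

## REFERENCES

[1] Anonymous. Compression selects structure: Why compression favors generalizable solutions in group-operation tasks. Submission to ICLR 2027.

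[2] P. Balister, F. Illingworth, A. Scott, and Y. Tamitegama. Reconstructing groups. arXiv:2612.23357, 2026.

[3] A. R. Barron and J. M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.

[4] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

[5] G. Birkhoff. Representability of Lie algebras and Lie groups by matrices. *Ann. of Math.*, 38, 1937.

[6] D. Burde. A refinement of Ado's theorem. *Arch. Math.*, 70, 1998.

[7] J. D. Dixon, M. du Sautoy, A. Mann, and D. Segal. *Analytic Pro-p Groups*, 2nd ed. Cambridge University Press, 1999.

[8] G. A. Fernández-Alcober. Omega subgroups of powerful $p$-groups. *Israel J. Math.*, 162, 2007.

[9] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

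[10] J. González-Sánchez and B. Klopsch. On $w$-maximal groups. *J. Algebra*, 328, 2011.

[11] J. He, L. Wang, F. Zhang, S. Chen, and Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026.

[12] S. A. Jennings. The structure of the group ring of a $p$-group over a modular field. *Trans. AMS*, 50, 1941.

[13] T. J. Laffey. The minimum number of generators of a finite $p$-group. *Bull. LMS*, 5, 1973.

[14] M. Lazard. Groupes analytiques $p$-adiques. *Publ. Math. IHÉS*, 26, 1965.

[15] O. Manz and T. R. Wolf. *Representations of Solvable Groups*. Cambridge University Press, 1993.

[16] G. L. Marchetti, D. Kunin, A. Myers, F. Acosta, and N. Miolane. Sequential group composition: A window into the mechanics of deep learning. arXiv:2602.03655, 2026.

[17] M. A. Mohamadi, Z. Li, L. Wu, and D. J. Sutherland. Why do you grok? A theoretical analysis on grokking modular addition. *ICML*, 2024.

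[18] A. Moretó. On the minimal dimension of a faithful linear representation of a finite group. arXiv:2102.01463, 2021.

[19] D. Morwani, B. L. Edelman, C.-A. Oncescu, R. Zhao, and S. M. Kakade. Feature emergence via margin maximization: Case studies in algebraic tasks. *ICLR*, 2024.

[20] A. Power, Y. Burda, H. Edwards, I. Babuschkin, and V. Misra. Grokking: Generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.

[21] C. Reutenauer. *Free Lie Algebras*. Oxford University Press, 1993.

[22] E. Rips. On the fourth integer dimension subgroup. *Israel J. Math.*, 12, 1972.

[23] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

## A GROUP-THEORETIC CONVENTIONS

In Appendices A–E, every finite $p$-group under study has order at most $p^N$, where $N$ exceeds an absolute constant, and $\nu=\lceil\log_2N\rceil$. Implied constants are absolute. We write $\gamma_i$ for the lower central series and $v_p$ for the $p$-adic valuation. The subgroup $P^m$ is generated by the $m$-th powers, and $\Omega_s(P)$ by the elements of order dividing $p^s$. The rank $\mathrm{rk}(P)$ is the least $r$ such that every subgroup has $r$ generators. The augmentation ideal of $\mathbb ZP$ is $I(P)$.

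We use five known facts.

- **(F1) Hall–Petrescu** [7, Appendix A]. $x^my^m=(xy)^m\prod_{l=2}^mc_l^{\binom ml}$ with $c_l\in\gamma_l(\langle x,y\rangle)$. Also $v_p\binom{p^j}l=j-v_p(l)$ for $1\le l\le p^j$.
- **(F2) Fitting.** The class of a product of nilpotent normal subgroups is at most the sum of their classes.
- **(F3)** [7, Corollary 2.8 and Theorem 2.13]. A $p$-group of rank $r\le N$ has a characteristic powerful subgroup of index at most $p^{r(\nu+1)}$, and that subgroup is a product of $r$ cyclic subgroups.
- **(F4)** [8]. If $P$ is powerful, then $\exp\Omega_s(P)\le p^{s+1}$.
- **(F5) Gaschütz, Pálfy and Wolf** [15, §§1 and 3]. A solvable group with Fitting subgroup $F$ satisfies $|G:F|\le|F|^{9/4}$.

**Lemma A.1.** *In a $p$-group, a normal subgroup $T$ of exponent at most $p^e$ is centralized by all $p^{e+\nu}$-th powers. Any product of such normal subgroups has exponent at most $p^{e+\nu}$.*

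*Proof.* Apply (F1) with $m=p^{e+\nu}$ and $y\in T$. Each $c_l$ lies in $T$ and is trivial for $l>N$, so $(xy)^m=x^m$. Taking $y=[x,t]$ proves the first claim. The second follows by adding one factor at a time. □

## B CLASS REDUCTION

### B.1 Long words are nearly straight

Let $\mathfrak g$ be a $\mathbb Z^2$-graded Lie ring and $\mathfrak m$ a graded right $\mathfrak g$-module. A *letter* is an element of $\mathfrak g$ of degree $(1,0)$ or $(1,1)$. Letters of the second kind are *marked*. The *path* $f(t)$ of a word counts the marked letters among its first $t$.

**Lemma B.1.** *Suppose that $\mathfrak g$ and $\mathfrak m$ each have at most $N$ nonzero homogeneous components. If $m$ has degree $(0,0)$ and $mx_1\cdots x_r\neq0$, then the path of $x_1\cdots x_r$ satisfies*

$$|f(t)-tf(r)/r|=O(N^{15/16})\qquad(0\le t\le r).$$

*Proof.* The prefixes give distinct nonzero components, so $r\le N$. Regrading by $(l,a)\mapsto(l,l-a)$ exchanges the two kinds of letters. It therefore suffices to prove the upper bound.

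Put $\rho=\lceil N^{7/8}\rceil$, and call $\sum_tf(t)$ the *area* of a word. A *move* permutes at most $2\rho$ consecutive letters so that the area decreases and the word still does not kill $m$. Make moves until none is possible, and let $g$ be the final path.

*Step 1. If $0<j-i\le2\rho$ and $g$ lies strictly above its chord between $i$ and $j$, then $\mathfrak g$ is nonzero in degree $(j-i,\,g(j)-g(i))$.*

We claim that a word strictly above its chord has a Lie bracketing whose expansion is that word plus an integer combination of rearrangements of smaller area. This is clear for a single letter. Otherwise, split the word as $UV$ at an interior point of least height above the chord. Both $U$ and $V$ lie strictly above their own chords, and $U$ has the greater slope. Thus $VU$ has smaller area than $UV$, and the bracket of the bracketings of $U$ and $V$ proves the claim.

If the component in question were zero, the subword would act as a combination of rearrangements of smaller area. One of them would give a move.

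*Step 2. For $\rho\le t\le r-\rho$, the number $H=g(t)-\frac12(g(t-\rho)+g(t+\rho))$ is at most $6(N\rho)^{1/3}$.*

Assume $H>0$, and note that $H\le\rho/2$. Let $s_0$ be the slope of the chord over $[t-\rho,t+\rho]$. Consider the lines

$$\Lambda(u)=g(t)-d+s(u-t),\qquad H/4\le d\le H/2,\quad |s-s_0|\le H/(2\rho).$$

Each satisfies $g\le\Lambda$ at $t\pm\rho$. Let $i<t<j$ be the points nearest to $t$ where $g\le\Lambda$. Step 1 applies to $[i,j]$.

The increments of $g-\Lambda$ have absolute value at most $2$. Hence $-2<g-\Lambda\le0$ at $i$ and $j$, and $j-i\ge H/4$. The chord over $[i,j]$ therefore has slope within less than $8/H$ of $s$. So values of $s$ spaced by $16/H$ give distinct degrees. For fixed $s$, increasing $d$ by $2$ increases $j-i$. Counting degrees yields

$$N\ge\frac{H^2}{16\rho}\cdot\frac H8,$$

which proves the step.

*Step 3. We have $g(t)-tf(r)/r\le3\rho$ for all $t$.*

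Subtract $7(N\rho)^{1/3}\rho^{-2}\,t(r-t)$ from the left side. By Step 2, the result is strictly less than the mean of its values at $t\pm\rho$ whenever both are defined. Its maximum is thus attained within $\rho$ of an endpoint, where it is at most $\rho$. The subtracted term is at most $2N^{7/3}\rho^{-5/3}\le2\rho$.

*Step 4.* Suppose $f(t_0)-t_0f(r)/r=E>12\rho$. For each of the at least $E/2$ integers $t\in[t_0-E/2,t_0]$, Step 3 gives $f(t)-g(t)\ge E/4$. A move changes the height at $t$ by at most $2\rho$, so at least $E/(8\rho)$ different heights occurred there. Each gives a nonzero component of $\mathfrak m$. Hence $E^2/(16\rho)\le N$, and $E=O(N^{15/16})$. □

### B.2 Proof of Theorem 3.2

Call the group $P$, and set

$$k=\lceil N^{1/200}\rceil,\qquad k'=2k+3,\qquad w=\lceil k^2N^{15/16}\rceil .$$

*The subgroup.* Among the first $\lceil N/(2wk)\rceil$ consecutive blocks of $2w$ lower central factors, one has order at most $p^{2wk}$. So there is $j\le1+N/k$ with $|\gamma_j:\gamma_{j+2w}|\le p^{2wk}$.

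Call $i\in[j,j+w)$ *thin* if $|\gamma_i:\gamma_{i+k'}|\le p^{k^4}$. The number $\beta$ of other indices in this range is at most $2wkk'/k^4=O(w/k^2)$. Define

$$H=\bigcap_{i\text{ thin}}C_P(\gamma_i/\gamma_{i+k'}).$$

This subgroup is characteristic. A group of order $p^t$ has at most $p^{t^2}$ automorphisms, so $\log_p|P:H|\le wk^8=O(N/k)$. It remains to bound the class. Put $M=\gamma_j$, and assume $M\ne1$, since otherwise we are done.

*A grading.* Fix an irrational $\vartheta\in(k,k+1)$. Give the symbol $P$ weight $1$ and the symbol $H$ weight $1+\vartheta$. Let $P_\alpha$ and $M_\alpha$ be the products of the subgroups $[Y_1,\dots,Y_r]$ and $[M,Y_1,\dots,Y_r]$, respectively, over strings in $\{P,H\}$ of total weight at least $\alpha$. The three subgroups lemma gives

$$[P_\alpha,P_{\alpha'}]\le P_{\alpha+\alpha'},\qquad[M_\alpha,P_{\alpha'}]\le M_{\alpha+\alpha'}.$$

Commutators thus make $\mathfrak g=\bigoplus P_\alpha/P_{>\alpha}$ a Lie ring and $\mathfrak m=\bigoplus M_\alpha/M_{>\alpha}$ a module over it. A weight $l+a\vartheta$ determines $(l,a)$, so both are $\mathbb Z^2$-graded. Each has at most $N$ nonzero components.

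Let $r+a\vartheta$ be the largest weight in $\mathfrak m$. That component is spanned by words, so it contains a nonzero $mx_1\cdots x_r$ with $a$ marked letters, each represented by an element of $H$. Since $\gamma_j(H)\le M$, the class of $H$ is at most

$$j+\frac{r+a\vartheta}{1+\vartheta}\le a+O(N/k).$$

*Few letters are marked.* Put $u=\lfloor w/k'\rfloor$. If $r<u$, then $a<u=O(N/k)$. Otherwise, let $b$ of the first $u$ letters be marked.

Follow the corresponding group commutator down the lower central series, starting at index $j$. Advance by $k'$ when a marked letter is applied at a thin index, and by $1$ otherwise. Every step starts inside $[j,j+w)$, and at most $\beta$ steps start at an index that is not thin. So the commutator lies in $\gamma_{j+i}\le M_i$ for some $i\ge u+(b-\beta)(2k+2)$.

Its image in weight $u+b\vartheta$ is nonzero. Hence $(b-\beta)(2k+2)\le b\vartheta$, which gives $b\le2\beta$. Lemma B.1 now yields

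$$a\le\frac ru\big(2\beta+O(N^{15/16})\big)=O\Big(\frac{Nk}w\cdot\frac w{k^2}\Big)=O(N/k).\qquad\square$$

## C SEPARATING SMALL EXPONENT FROM SMALL RANK

Put $q=p^3$. Call a $p$-group *tame* if it has class at most two and exponent dividing $q$.

### C.1 Rank is witnessed by tame subgroups

The following is the Thompson–Laffey argument, in a form that includes $p=2$.

**Lemma C.1.** *A $p$-group of rank $r$ has a tame subgroup of order at least $p^r$.*

*Proof.* Write $E^*=E'E^{p^2}$. Choose a subgroup $E$ of least order with $|E:E^*|\ge p^r$. We claim that $E^*$ is central in $E$.

If not, factor out a normal subgroup of $E$ that has index $p$ in $[E^*,E]$, and keep the same notation. This leaves $|E:E^*|$ unchanged. Commutation is now a bilinear map from $E^*\times E$ onto a central group of order $p$. With $C=C_E(E^*)$ and $Z=E^*\cap Z(E)$, it follows that $|E:C|=|E^*:Z|>1$.

Since $[C,E,C]=1$, the subgroup $C'$ is central. For $x\in C$ and $g\in E$,

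$$1=[x,g^{p^2}]=[x,g]^{p^2}[x,g,g]^{\binom{p^2}2}=[x,g]^{p^2}=[x^{p^2},g].$$

Thus $C^*\le Z$ and $|C:C^*|\ge|E:E^*|$. The preimage of $C$ contradicts minimality.

So $E$ has class at most two and $\exp E'\le p^2$. The map $x\mapsto x^q$ is then a homomorphism into $E^*$, and its kernel is the required subgroup. □

### C.2 Tame groups act almost trivially on high multiples

**Lemma C.2.** *For each integer $b\ge1$ there is $a=O(b\nu^2)$ with the following property. If a tame group $E$ acts on an abelian $p$-group $A$ of order at most $p^N$, then $|E:C_E(p^aA)|\le q^{(\nu+2)N/b}$.*

*Proof.* Let $\mathcal O$ be the ring generated by the $q$-th roots of unity, and let $f$ be its rank over $\mathbb Z$. Put $\widehat A=A\otimes\mathcal O$. For an $\mathcal O$-submodule $U$, put $\|U\|=f^{-1}\log_p|U|\le N$. As $p$ is totally ramified, $p^mU\ne0$ implies $\|U\|>m$.

A *scalar* will mean a $q$-th root of unity. The difference of two distinct scalars divides $p$, so they act differently on $U$ whenever $pU\neq0$. For $h\in E$ and a scalar $\zeta$, put $\pi_\zeta(h)=\sum_{i<q}\zeta^{-i}h^i$. These operators are pairwise orthogonal, sum to $q$, and satisfy $\pi_\zeta^2=q\pi_\zeta$ and $h\pi_\zeta=\zeta\pi_\zeta$. Write $\Lambda(b)=(\nu+1)(b+6)$.

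*Claim. Suppose $E_1\le E$ preserves $U$, its derived group acts by scalars, and $p^{\Lambda(b)}U\ne0$. Then a subgroup of index at most $q^\nu$ in $E_1$ acts by scalars on a submodule $U_1\le U$ with $p^bU_1\ne0$. If $E_1$ is abelian, the subgroup is $E_1$ itself.*

Maintain $p^mU\ne0$, starting with $m=\Lambda(b)$. If the current group acts by scalars on $p^{m-b}U$, stop. Otherwise some element $h$ has two scalars $\zeta$ for which $p^{m-b-3}\pi_\zeta(h)U\ne0$.

The image of $U$ under the pair of these two operators contains the direct sum of the two modules $q\pi_\zeta U$. So one of those modules has size at most $\|U\|/2$. Replace $U$ by it and $m$ by $m-b-6$. Replace the group by the elements that commute with $h$ on the old $U$. This costs index at most $q$, and nothing in the abelian case.

After $\nu$ steps we would have $\|U\|\le1<m$, which is impossible. This proves the claim.

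Now take $a=\Lambda(\Lambda(b))+3$, and suppose that $g\in E$ acts nontrivially on $p^aA$. Then $p^{a-3}\pi_\zeta(g)\widehat A\ne0$ for some $\zeta\ne1$. Apply the claim, with $\Lambda(b)$ in place of $b$, to the central subgroup $E'$ acting on $\pi_\zeta(g)\widehat A$. We obtain a character $\chi$ of $E'$ such that the joint eigenspace

$$U=\{u:\ gu=\zeta u,\ \ zu=\chi(z)u\text{ for all }z\in E'\}$$

satisfies $p^{\Lambda(b)}U\ne0$. The subgroup $\{x:\chi([x,g])=1\}$ has index at most $q$ and preserves $U$. Apply the claim to it, and take the kernel of the resulting scalars. This gives $E_2$, of index at most $q^{\nu+2}$ in $E$, which fixes a submodule $U_2\le U$ with $p^bU_2\ne0$.

The vectors in $U_2$ fixed by $g$ are killed by $p$. Since $C_{\widehat A}=C_A\otimes\mathcal O$, it follows that $|C_A(E_2):C_A(E)|\ge p^b$. We can therefore repeat the construction at most $N/b$ times before the remaining subgroup acts trivially on $p^aA$. □

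**Lemma C.3.** *If $E$ is a tame subgroup of a $p$-group $Y$, there is $T\trianglelefteq Y$ with $\exp T\le p^{O(b\nu^3)}$ and $|E:E\cap T|\le q^{(\nu+2)N/b}$.*

*Proof.* Let $A$ be a maximal abelian normal subgroup, so that $C_Y(A)=A$. With $a$ from Lemma C.2, put $C=C_Y(A^{p^a})$ and $B=\Omega_a(A)$. Then $[A,C]\le B$.

An element of $C$ acts on $A$ as $1+\tau$, where $p^a\tau=0$ and $\tau^N=0$. By the binomial theorem, its $p^j$-th power lies in $A$, where $j=a+\nu$. So all $p^j$-th powers in $\bar C=C/B$ are central.

The abelian group $\gamma_{i+1}(\bar C)/\gamma_{2i+1}(\bar C)$ is generated by commutators $[x,g]$ with $x\in\gamma_i(\bar C)$. In it, $[x,g]^{p^j}=[x^{p^j},g]=1$. Taking $i=1,2,4,\dots$ gives $\exp\bar C'\le p^{j\nu}$.

Hence $T=\{x\in C:x^q\in C'B\}$ is a normal subgroup of $Y$ of exponent at most $p^{3+j\nu+a}$. It contains $E\cap C$, and Lemma C.2 bounds the index. □

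### C.3 The structure theorem

**Proposition C.4.** *Every $p$-group $R$ of order at most $p^N$ has characteristic subgroups $T(1)\le T(2)\le\dots\le W$ such that*

1. *$|R:W|\le p^{O(N/\nu)}$, and $W$ has class $O(N^{1-\delta})$;*
2. *$\exp T(s)\le p^{s+O(\nu^9)}$;*
3. *$\sum_{s\ge1}\mathrm{rk}(W/T(s))\le4N$.*

*Proof.* Let $H\le R$ be given by Theorem 3.2. Take $b=\nu^3$, and let $p^e$, with $e=O(\nu^6)$, be the exponent bound in Lemma C.3. Put $U_0=1$. Let $U_{i+1}/U_i$ be the product of all normal subgroups of $H/U_i$ of exponent at most $p^e$.

For some $i<b$ we have $|U_{i+1}:U_i|\le p^{N/b}$. Put $U=U_i$. Lemma A.1 gives $\exp U\le p^{O(\nu^9)}$. By Lemma C.3, every tame subgroup of $H/U$ has order at most $p^{O(\nu N/b)}$. Lemma C.1 then gives $\mathrm{rk}(H/U)=O(N/\nu^2)$.

Let $\bar W=W/U$ be the powerful subgroup of $H/U$ from (F3), and put $T(s)/U=\Omega_s(\bar W)$. Part 1 follows, and (F4) gives part 2. By (F4) again, every tame subgroup of $\bar W/\Omega_s$ lies in $\Omega_{s+4}/\Omega_s$. So $\mathrm{rk}(W/T(s))\le\log_p|\Omega_{s+4}:\Omega_s|$ by Lemma C.1. Summing over $s$ proves part 3. □

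## D FAITHFUL TRUNCATIONS OF THE GROUP RING

Functions on a group are extended linearly to its group ring.

**Lemma D.1.** *Let $Y$ be a $p$-group of class at most $c$ and exponent at most $p^e$, where $c,e\ge1$. Let $Z$ be a central subgroup and $\chi:Z\to\mathbb Q/\mathbb Z$ a homomorphism. There is a function $\phi:Y\to p^{-2e}\mathbb Z/\mathbb Z$ that vanishes on $I(Y)^{8ce}$ and satisfies $\phi(yz)=\phi(y)+\chi(z)$ for $z\in Z$.*

*Proof.* Fix an irrational $v\in(c,c+1)$. Put

$$\tau=\frac v{p-1},\qquad\varphi(\alpha)=\min\{p\alpha,\alpha+v\}.$$

Call a weight *low* if it is below $\tau$ and *high* if it is above. A *filtration* is a descending family of subgroups with $[Y_\alpha,Y_\beta]\le Y_{\alpha+\beta}$ and $Y_\alpha^p\le Y_{\varphi(\alpha)}$. The weight of $y$ is the largest $\alpha$ with $y\in Y_\alpha$.

*Step 1: a filtration of $\bar Y=Y/Z$.* Map a finitely generated free group $F$ onto $\bar Y$. Embed $F$ in $\mathbb Z\langle\!\langle t_1,t_2,\dots\rangle\!\rangle$ by sending its generators to $1+t_i$. Give each $t_i$ weight $1$ and give $p$ weight $v$. The graded ring is $\mathbb F_p[\pi]\langle t_1,t_2,\dots\rangle$, where $\pi$ is the class of $p$.

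The leading term of $(1+u)^p-1$ is that of $u^p$ for low $u$, and that of $pu$ for high $u$. So the subgroups $F_\alpha=\{g:\ g-1\text{ has weight at least }\alpha\}$ form a filtration. Let $\bar Y_\alpha$ be their images.

Modulo any term of the lower central series, an element of $F$ is an ordered product of powers $g^m$ of basic commutators. If $g$ has length $i$, then $g^m-1$ has weight $\varphi^{j}(i)$, where $j=v_p(m)$. This never equals $\tau$, because $v$ is irrational. Its leading term is a nonzero scalar times a power of $\pi$ times a positive power of the corresponding Hall basis element. For distinct $g$ these terms are linearly independent, by the Poincaré–Birkhoff–Witt theorem. Thus such a product lies in $F_\alpha$ only if each factor does.

Consequently, $\bar Y_\alpha$ is generated by the images of the $g^{p^j}$ with $i\le c$, $j<e$ and $\varphi^j(i)\ge\alpha$. This has two consequences:

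- all weights of nontrivial elements lie in $[1,ev)$ and differ from $\tau$;
- for high $\alpha$, the group $\bar Y_{\alpha+v}$ is generated by $p$-th powers of elements of $\bar Y_\alpha$, since $\alpha+v>c$ forces $j\ge1$.

*Step 2: a basis.* Let $x,y$ have weights $\beta\ge\alpha>\tau$, with $y$ of weight $\beta$. In (F1), the element $c_l$ has weight at least $\beta+(l-1)\alpha$, and $(l-1)\alpha>v\,v_p(l)$. Therefore

$$(xy)^{p^m}\equiv x^{p^m}y^{p^m}\pmod{\bar Y_{>\beta+mv}}.\tag{D.1}$$

So $p$-th powers induce a linear map $\pi$ on the high part of $\mathrm{gr}\,\bar Y=\bigoplus\bar Y_\alpha/\bar Y_{>\alpha}$. By Step 1, it maps degree $\alpha$ onto degree $\alpha+v$. Decompose the high part into cyclic $\mathbb F_p[\pi]$-modules with homogeneous generators.

A generator of degree $\alpha$ whose module has dimension $m$ has a lift $x$ with $x^{p^m}=1$. To see this, choose a lift for which $x^{p^m}$ has the greatest weight. If this weight is finite, it equals $\beta+mv$ with $\beta>\alpha$. Surjectivity gives $y$ of weight $\beta$ with $y^{p^m}\equiv x^{-p^m}$ in that degree. By (D.1), $xy$ is then a better lift.

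Take these lifts as the *high* elements $x_i$, with $o_i=p^m$. Lift a homogeneous basis of the low part to obtain *low* elements $x_i$, with $o_i=p$. The powers $x_i^{p^j}$ with $p^j<o_i$ represent a basis of $\mathrm{gr}\,\bar Y$.

Every element is uniquely $\prod_ix_i^{a_i}$ with $0\le a_i<o_i$. Indeed, the number of these products is $|\bar Y|$. Two different exponent lists give products that already differ in the least weight of the elements $x_i^{a_i-a_i'}$.

*Step 3: the central coordinate.* Let $C=p^{-2e}\mathbb Z/\mathbb Z$, with generator $x_0=p^{-2e}$. Let $\widetilde Y$ be the quotient of $Y\times C$ that identifies each $z\in Z$ with $\chi(z)$. It is a central extension of $\bar Y$ by $C$.

Lift each $x_i$ to the image of $Y$. For high $i$, the power $x_i^{o_i}$ lies in $p^eC\le o_iC$, so multiplying by an element of $C$ makes $x_i^{o_i}=1$. Give each element outside $C$ the weight of its image in $\bar Y$. Give $x_0^m\neq1$ the weight $2ev+v\,v_p(m)$. Since all earlier weights are below $ev$, this is a filtration of $\widetilde Y$, and $x_0$ is one more high basis element, with $o_0=p^{2e}$. Define

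$$\phi\Big(\prod_{i\ge0}x_i^{a_i}\Big)=a_0/p^{2e}.$$

Its pullback to $Y$ has the required behavior under $Z$.

*Step 4: vanishing.* In $(\mathbb Z/p^{2e})\widetilde Y$, give $p^j(g_1-1)\cdots(g_m-1)$ the weight $jv$ plus the weights of the $g_l$. Let $\mathcal F_\alpha$ be the span of such products of weight at least $\alpha$. The ideal generated by $p$ and the augmentation ideal is nilpotent, so $\mathcal F_\alpha=0$ for large $\alpha$.

The map $g\mapsto g-1$ induces a homomorphism of Lie rings $\mathrm{gr}\,\widetilde Y\to\mathrm{gr}\,\mathcal F$. Let $\xi_i$ be the image of $x_i$. For high $i$, the image of $x_i^{p^j}$ is $\pi^j\xi_i$. For low $i$, the image of $x_i^p$ in degree $p\deg\xi_i$ is $\xi_i^p$. It follows that $\pi$ and the $\xi_i$ generate $\mathrm{gr}\,\mathcal F$. It also follows that every $[\xi_i,\xi_j]$, and every low $\xi_i^p$, is an $\mathbb F_p[\pi]$-linear combination of the $\xi_l$.

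Induction on the number of factors shows that ordered monomials with low exponents below $p$ span $\mathrm{gr}\,\mathcal F$ over $\mathbb F_p[\pi]$. Descending induction on the weight then shows that $\mathcal F_\alpha$ is spanned by the elements

$$p^j\prod_{i\ge0}(x_i-1)^{k_i},\qquad k_i<p\text{ for low }i,$$

of weight at least $\alpha$.

Expand such an element. The low exponents are already in range, and the high exponents reduce modulo $o_i$ without affecting other coordinates. So $\phi$ vanishes on it unless $k_0=1$, all other $k_i$ are zero, and $j<2e$. These exceptions have weight below $4ev\le8ce$. As $I(Y)^{8ce}$ maps into $\mathcal F_{8ce}$, the lemma follows. □

**Lemma D.2.** *Let $T$ and $V$ be commuting normal subgroups of a $p$-group $P$ of order at most $p^N$. Suppose $T$ has class at most $c$ and exponent at most $p^e$, where $c\geq1$ and $1\le e\le N$. Put*

$$\mathcal J=I(T)^{8ce}\,\mathbb ZP+I(V)^{8N^2}\,\mathbb ZP+p^{2N}\,\mathbb ZP.$$

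*Then $x-1\notin\mathcal J$ for every $x\ne1$ in $P$.*

*Proof.* The elements with $x-1\in\mathcal J$ form a normal subgroup. Mapping to $\mathbb F_p[P/TV]$ shows that it lies in $TV$. If it is nontrivial, it contains some $z\ne1$ in $Z(TV)=Z(T)Z(V)$. Choose a character $\chi$ of $Z(TV)$ with $\chi(z)\ne0$.

Lemma D.1 gives functions $\phi_T$ and $\phi_V$ for the restrictions of $\chi$. The formula $\phi(tv)=\phi_T(t)+\phi_V(v)$ is well defined because $T\cap V$ is central in both groups. Extend $\phi$ by zero outside $TV$. Then $\phi$ vanishes on $\mathcal J$, but $\phi(z-1)=\chi(z)\neq0$. □

## E PROOF OF THEOREM 3.1

Put $\ell=\log_2Q$ and $h=\lceil3\log\log\ell\rceil$. By (F5), factoring out the Fitting subgroup multiplies the logarithm of the order by at most $9/13$. So the $h$-th term of the Fitting series has index at most $Q^{1/\log\ell}$. By (2.1), we may replace $G$ by that term. Thus $|G|\le Q$, and $G$ has Fitting height at most $h$.

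For each prime $p$ dividing $|G|$, we construct a module $A_p$ such that

$$\log_2|A_p|\le\exp\big(O(h\ell/\log\ell)\big)$$

and the kernel of the action has order prime to $p$. The sum of these at most $\ell$ modules is faithful, which proves the theorem.

**A chain of subgroups.** Refine the Fitting series to a normal series $1=G_0\le\dots\le G_{2h}=G$ whose factors are alternately $p$-groups and $p'$-groups. There are subgroups $S_i$ of the same alternating types such that $G_i=S_1\cdots S_i$ and each $S_i$ normalizes all earlier ones.

To construct them, put $M_i=\bigcap_{l<i}N_G(S_l)$ and assume inductively that $G=G_{i-1}M_i$. Let $S_i$ be a Hall subgroup of the appropriate type in $G_i\cap M_i$. It covers $G_i/G_{i-1}$, and the Frattini argument gives $G=G_iM_{i+1}$.

Write $P_j=S_{2j-1}$ and $K_j=S_{2j}$. Then $P=P_1\cdots P_h$ is a Sylow subgroup, of order $p^N$ say, and $K=K_1\cdots K_h$ is a Hall $p'$-subgroup. We identify $\mathbb ZP$ with the $G$-module $\mathbb Z[G/K]$ through $x\mapsto xK$.

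**An invariant truncation.** Suppose that $T,V\trianglelefteq P$ satisfy the hypotheses of Lemma D.2. Suppose also that $T_j\le T\cap P_j$ and $V_j\le V\cap P_j$ are normalized by every $S_i$ with $i\ge2j-1$. Define

$$\mathcal J_j=I(T_j)^{8ce}\,\mathbb ZP_j+I(V_j)^{8N^2}\,\mathbb ZP_j,$$

$$\mathcal N=p^{2N}\mathbb ZP+\sum_j\mathbb ZP_1\cdots\mathbb ZP_{j-1}\,\mathcal J_j\,\mathbb ZP_{j+1}\cdots\mathbb ZP_h .$$

Consider a coset $x_1\cdots x_hK$ with $x_l\in P_l$. An element of $P_j$ acts by conjugating $x_1,\dots,x_{j-1}$ and multiplying $x_j$ on the left. An element of $K_j$ acts by conjugating $x_1,\dots,x_j$. It fixes $x_{j+1}\cdots x_hK$ because those factors normalize $K_j$. In both cases $\mathcal N$ is preserved, so it is a $G$-submodule.

Put $A_p=\mathbb ZP/\mathcal N$. Since $\mathcal N\subseteq\mathcal J$, Lemma D.2 shows that $P$ acts faithfully on $A_p$. Let $d_j$ be the least number of generators of the abelian group $\mathbb ZP_j/\mathcal J_j$. Then $\log_2|A_p|\le2\ell\prod_jd_j$. It remains to choose the subgroups so that

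$$\sum_j\log d_j=O(h\ell/\log\ell).\tag{E.1}$$

We use one estimate. Suppose $V_jT_j/T_j$ is a product of $m$ cyclic subgroups, with generators lifted to $v_1,\dots,v_m\in V_j$. Every element of $P_j$ has the form $t\,v_1^{a_1}\cdots v_m^{a_m}g$, with $t\in T_j$ and $g$ a coset representative of $T_jV_j$. Modulo $\mathcal J_j$, exponents $a_i<8N^2$ suffice. Also, $t$ is a combination of products of fewer than $8ce$ factors $t_i-1$, where the $t_i$ are at most $N$ generators of $T_j$. Hence

$$d_j\le|P_j:T_jV_j|\,(N+1)^{8ce}\,(8N^2)^m.\tag{E.2}$$

**The case $N\le\sqrt\ell$.** Take $T=T_j=1$, $c=e=1$, $V=P$ and $V_j=P_j$. Appendix D did not require $N$ to be large. We have $m\le N$, and (E.2) gives (E.1).

**The case $N>\sqrt\ell$.** Now $\nu$ has order $\log\ell$, and $h\le\nu$. Apply Proposition C.4 to each $R_j=P_1\cdots P_j$, obtaining $W_j$ and $T_j(s)$. These subgroups are characteristic in $R_j$. They are therefore normal in $P$ and normalized by every $S_i$ with $i\ge2j-1$.

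Put $r_j(s)=\mathrm{rk}(W_j/T_j(s))$. We have $\sum_{s,j}r_j(s)\le4hN$, while the sum of $1/s$ over $N^{\delta/4}\le s\le N^{\delta/2}$ has order $\nu$. So some $s$ in this range satisfies

$$s\sum_jr_j(s)=O(hN/\nu).\tag{E.3}$$

Fix it, write $r_j=r_j(s)$ and $Y_j=P_j\cap W_j$, and set

$$T=\prod_jT_j(s),\qquad V=P^{p^{3s}},\qquad T_j=P_j\cap T_j(s),\qquad V_j=Y_j^{p^{3s}}.$$

By (F2), the group $T$ has class at most $c=O(hN^{1-\delta})$. By Lemma A.1, it has exponent at most $p^e$ with $e=2s$, and it commutes with $V$.

The group $Y_j/T_j$ has rank at most $r_j$. Applying (F3) to $Y_j/T_jV_j$ and to $V_jT_j/T_j$ gives

$$|Y_j:T_jV_j|\le p^{r_j(\nu+1+3s)},\qquad m\le r_j(\nu+2).$$

Also $|P_j:Y_j|\le p^{O(N/\nu)}$. Substituting these bounds and (E.3) into (E.2), we obtain

$$\sum_j\log d_j=O\Big(\frac{hN\log p}\nu+h^2\nu N^{1-\delta/2}+h\nu N^{1-\delta/4}\Big)=O\Big(\frac{h\ell}{\log\ell}\Big).$$

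This is (E.1). □

## F PROOF OF THEOREM 3.3

Let $G$ act faithfully on $A$, where $\log_2|A|=\mu$, and let $a_1,\dots,a_r$ generate $A$, with $r\le\mu$. The points $x_g=(ga_1,\dots,ga_r)\in A^r$ are distinct and satisfy $x_{ab}=a\,x_b$. Binary expansion in a cyclic decomposition of $A^r$ gives fixed elements $u_1,\dots,u_m$, with $m\le2\mu^2$, and digits $\epsilon_i(b)\in\{0,1\}$ such that $x_b=\sum_i\epsilon_i(b)u_i$.

**Codes.** For a uniform character $\chi:A^r\to\mathbb R/\mathbb Z$ and $x\ne0$, the mean of $\cos2\pi\chi(x)$ is zero. So $\chi(x)$ is at distance at least $1/6$ from zero with probability at least $1/3$. By a union bound, some $\lceil6\log Q\rceil$ characters $\chi_t$ separate every pair of points $x_g$ by that distance.

Let $\psi(s)=\mathrm{dist}(s,\mathbb Z)$. The map $s\mapsto(\psi(s),\psi(s+\frac14))$ is continuous and injective on $\mathbb R/\mathbb Z$. Let $y_g$ concatenate its values at the points $\chi_t(x_g)$. By compactness, distinct codes $y_g$ are at distance at least an absolute constant $c_0>0$.

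**The network.** Let $\alpha_{ti}(a)\in[0,1)$ represent $\chi_t(au_i)$. The first hidden layer computes the constant $1$ and

$$\sigma(\alpha_{ti}(a)-1+\epsilon_i(b))=\alpha_{ti}(a)\epsilon_i(b).$$

The sum $s_t$ of these responses over $i$ lies in $[0,m]$ and equals $\chi_t(x_{ab})$ modulo one. On $[0,m+1]$,

$$\psi(s)=\sigma(s)+2\sum_{j=1}^{2m+2}(-1)^j\sigma(s-j/2).$$

The second hidden layer computes these hinges at $s_t$ and $s_t+\frac14$, together with the constant. Any later hidden layers copy its responses. The output is

$$F_c=2\langle y_c,y_{ab}\rangle-\|y_c\|^2=\|y_{ab}\|^2-\|y_c-y_{ab}\|^2,$$

which has margin at least $c_0^2$. Multiply it by $3c_0^{-2}\log Q$.

**The norm.** The network has width $O(\mu^2\log Q)$ and needs no biases. The first and last matrices have squared Frobenius norm at most $Q(2\mu\log Q)^{O(1)}$. The others have squared norm at most $(2\mu\log Q)^{O(1)}$. Rescale the layers to equal norms by positive factors with product one. This preserves the logits and gives the stated bound. □

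## G PROOF OF THEOREM 4.1

Put $j_*=\lceil2/\varepsilon\rceil$ and $\eta=\varepsilon/(2^{j_*+8}D)$. Throughout, $Q$ is large in terms of $D$ and $\varepsilon$. Set

$$E=Q^{2/D+\eta/4},\qquad K=E^{D/2}/Q=Q^{D\eta/8}.$$

Choose $\xi$ small enough that Theorem 3.3 gives $\|\theta_G\|^2\le E/2$. The loss of $\theta_G$ is at most $Q^{-2}$. Comparison with it shows that every $\theta$ in the theorem satisfies

$$\|\theta\|^2\le E,\qquad\mathcal L_S(F_\theta)\le\lambda E,\qquad Q^{-2\eta}\le\lambda E\le Q^{-3\eta/4}.\tag{G.1}$$

### G.1 The sample is an expander

Take $3Q$ vertices, one for each left operand, right operand and class. Each $(a,b)\in S$ contributes a triangle on $a$, $b$ and $ab$. Let $\mathsf A$ average a function over the neighbors of a vertex. Let $\mathsf A_0$ be the corresponding operator for the complete tripartite graph.

Any two of $a,b,ab$ determine the third. So each of the three bipartite graphs is a uniform $n$-subset of a $Q\times Q$ grid. Put $d=n/Q$. Under independent sampling with probability $n/Q^2$, the scalar and matrix Bernstein inequalities [23] give two bounds, except with probability $Q^{-6}$. All degrees are $d+O(\sqrt{d\log Q})$, and the adjacency matrix is within $O(\sqrt{d\log Q})$ of its mean in operator norm. Conditioning on sample size $n$ multiplies the failure probability by at most $Q^2+1$.

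Thus, with probability at least $1-Q^{-3}$, every vertex lies in a fraction of $S$ between $1/(2Q)$ and $2/Q$, and $\mathsf R=\mathsf A-\mathsf A_0$ has norm at most $Q^{-\varepsilon/4}$. Now

$$\mathsf A^{j_*}=\mathsf R^{j_*}+\sum_{i<j_*}\mathsf A^{j_*-1-i}\mathsf A_0\mathsf R^i .$$

The operator $\mathsf A$ does not increase the supremum norm, and $\|\mathsf A_0z\|_\infty\le\|z\|_2/\sqrt Q$. Hence, for every $z$,

$$\|\mathsf A^{j_*}z\|_\infty\le3\|z\|_2/\sqrt Q.\tag{G.2}$$

### G.2 No embedding or output row is large

Let $r_c=F_c(0)$ be the logits at the zero input, and let $r^*=\max_cr_c$. Let $w_c$ be the output row of class $c$, including its bias if present. Give each vertex a size $x_v\ge0$. For an operand, $x_v^2$ is $Q/E$ times the squared norm of its column of $W_1$. For a class,

$$x_c^2=\frac QE\|w_c\|^2+r^*-r_c .$$

Put $m=\max\{1,\|x\|_\infty\}$ and $\tilde h_i=h_i-h_i(0)$. Since ReLU is $1$-Lipschitz,

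$$\|\tilde h_i(a,b)\|\le E^{i/2}Q^{-1/2}(x_a+x_b),\qquad|F_c(a,b)-r_c|\le Km(x_a+x_b).\tag{G.3}$$

The cross-entropy $\mathrm{ce}(a,b)$ therefore satisfies

$$-2Km(x_a+x_b)\le\mathrm{ce}(a,b)-(r^*-r_{ab})\le\log Q+2Km(x_a+x_b).\tag{G.4}$$

The squared operand sizes sum to at most $Q$, so $x_a+x_b$ has mean at most $4$ on $S$. Averaging (G.4) over $S$ gives

$$\frac1Q\sum_c(r^*-r_c)\le18Km,\qquad\|x\|_2^2\le20KmQ.\tag{G.5}$$

We now test near-optimality against two changes of the parameters.

*Erasing an embedding.* Set the column of the left operand $a$ to zero. The penalty drops by $\lambda Ex_a^2/(2Q)$, and only examples with that operand are affected. By (G.4), each has new loss at most $\log Q+mx_{ab}+2Kmx_b$. Since $\Delta\le1/Q$,

$$\tfrac12\lambda E\,x_a^2\le1+2\,\underset{b:\,(a,b)\in S}{\mathrm{mean}}\big(\log Q+mx_{ab}+2Kmx_b\big).$$

Right operands are symmetric.

*Averaging an output row.* Replace $w_c$ by the mean of the other rows. The new row has squared norm at most $E/(Q-1)$. By Jensen's inequality, the loss of an example with another label rises by at most $1/(Q-1)$. By (G.3) and (G.5), an example with label $c$ has new loss at most $\log Q+36Km+2Km(x_a+x_b)$. Bounding its old loss from below by (G.4), we get

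$$\frac{\lambda Q}2\|w_c\|^2+\frac{r^*-r_c}2\le4+2\,\underset{(a,b)\in S:\,ab=c}{\mathrm{mean}}\big(\log Q+36Km+4Km(x_a+x_b)\big).$$

Put $\kappa=Q^{D\eta}$. Because $\lambda E\ge Q^{-2\eta}$ and $D/8+2<D$, the two tests give

$$x_v^2\le\kappa m\big(1+(\mathsf Ax)_v\big)\qquad\text{for every vertex }v.\tag{G.6}$$

Let $u_j=(1+\|\mathsf A^jx\|_\infty)/m$, so that $u_0\ge1$. Applying $\mathsf A^j$ to (G.6) and using Jensen's inequality gives $u_j^2\le4\kappa u_{j+1}$. Hence $u_{j_*}\ge(4\kappa)^{-2^{j_*}}$. On the other hand, (G.2) and (G.5) give $u_{j_*}\le15\sqrt{K/m}$. It follows that $m\le Q^{2^{j_*+2}D\eta}$, and so

$$B:=2Km^2\le Q^{\varepsilon/16}.\tag{G.7}$$

### G.3 A narrow approximation

Put $k=\lceil Q^{\varepsilon/2}\rceil$, $\Phi_i=2mE^{i/2}Q^{-1/2}$ and $\bar w=m\sqrt{E/Q}$. Then $\|\tilde h_i\|\le\Phi_i$ on $X$ for $i\geq1$, every $\|w_c\|\le\bar w$, and $\bar w\Phi_L=B$. We replace the hidden layers, starting from the last, by layers of width $k$.

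*The last hidden layer.* Choose a neuron $j$ with probability $p_j$ proportional to the squared norm of its row in $W_L$. Zero rows have $\tilde h_{L,j}=0$ and are ignored. Then

$$F_c-r_c=\mathbb E_j\Big[\frac{w_{cj}}{\sqrt{p_j}}\cdot\frac{\tilde h_{L,j}}{\sqrt{p_j}}\Big].$$

The first factor has second moment at most $\bar w^2$. The second has absolute value at most $\sqrt E\,\Phi_{L-1}=\Phi_L$. This is where we use $L\ge2$.

Replace the first factor by zero when its absolute value exceeds $32B\bar w$. This changes the expectation by at most $1/32$ and bounds the product by $32B^2$. Since $k/(B^4\log Q)\to\infty$, Hoeffding's inequality gives $k$ samples whose average is within $1/16$ of $F_c(a,b)-r_c$ for all $Q^3$ triples.

The result has the form $\Psi(V\tilde h_{L-1})$. The rows of $V$ are the selected rows of $W_L$ divided by $\sqrt{kp_j}$, so $\|V\|_F\le\sqrt E$. The map $\Psi$ is $32B\bar w$-Lipschitz from $\ell_2$ to $\ell_\infty$.

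*Earlier layers.* Suppose the current approximation is $\Psi(V\tilde h_i)$, with

$$\mathrm{Lip}(\Psi)\,\|V\|_F\,\Phi_i=O_D(B^2).\tag{G.8}$$

Draw $k$ indices with $p_j$ proportional to $\|V_{:j}\|^2$. Replace $V\tilde h_i$ by the average of the sampled vectors $V_{:j}\tilde h_{i,j}/p_j$. At each input, the expected squared error is at most $\|V\|_F^2\Phi_i^2/k$.

Implement this average by dividing each selected incoming row, its bias, and its outgoing column by $\sqrt{kp_j}$. The outgoing matrix has Frobenius norm $\|V\|_F$. The incoming matrix has expected squared Frobenius norm at most $E$. By Markov's inequality, some draw exceeds none of three expectation bounds by more than a factor of four: the mean squared error on $S$, the same error on $X$, and the squared incoming norm. Thus (G.8) passes to layer $i-1$.

We end with a network $F'$ of depth $D$ and hidden widths $k$, with biases in every layer. It satisfies $\|F'-F_\theta\|_\infty\le1/8$ outside a set $\mathcal B$ that occupies a fraction $O_D(B^4/k)=O_D(Q^{-\varepsilon/4})$ of both $S$ and $X$.

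### G.4 Counting

For a network $F'$ of this size, let $Z(F')\subseteq X$ be the set where its margin is at most $1/2$. Such networks have $O_D(Qk)$ parameters. A family of $s\ge u$ real polynomials of degree at most $D$ in $u$ variables has at most $(8eDs/u)^u$ sign patterns [9]. Apply this bound layer by layer and then to the logit differences, as in [4]. It shows that there are at most $\exp(O_D(Qk\log Q))$ sets $Z(F')$.

For a fixed set $Z$, the hypergeometric count $|Z\cap S|$ is at most half its mean with probability at most $\exp(-n|Z|/(8Q^2))$. By a union bound, with probability at least $1-Q^{-3}$ all the sets $Z(F')$ satisfy

$$\frac{|Z|}{Q^2}\le\frac{2|Z\cap S|}n+O_D\Big(\frac{Qk\log Q}n\Big).$$

Take $F'$ from Section G.3. Outside $\mathcal B$, every error of $F_\theta$ belongs to $Z(F')$. Every point of $Z(F')\setminus\mathcal B$ has $F_\theta$-margin at most $3/4$, and hence loss at least $\log(1+e^{-1})$. Using (G.1) and $Q^{1+\varepsilon}\le n\le Q^2/2$, we conclude that

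$$\mathrm{err}_{\rm out}(\theta)=O_D\big(Q^{-3\eta/4}+Q^{-\varepsilon/4}+Q^{-\varepsilon/2}\log Q\big)\le Q^{-\eta/2}.$$

Neither sample event depends on the widths, on $\lambda$, or on $\theta$. Together they fail with probability at most $2Q^{-3}\le Q^{-2}$. □
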